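# Bandit Algorithms for Hidden Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of bandit tree search depend on a partition of the domain that is fixed before anything is known about the reward function. We show that this partition does not have to be supplied. Suppose that some recursive bisection of $[0,1]^k$ into convex cells is smooth along one optimal branch and has at most $N$ near-optimal nodes at each depth. We introduce a *Bandit Algorithm for Hidden Trees* (BAHT), which knows neither the tree nor its smoothness and runs in polynomial time. Its regret after $n$ rounds is $N\sqrt n$, up to a factor polynomial in the dimension, the depth and $\log n$. The cells may be arbitrarily thin and arbitrarily oriented, and the function need not be continuous. The main step is an algorithm that follows a nested sequence of unknown convex bodies, using membership tests that may accept an arbitrary superset $N$ times larger than each body. Its cost is $N^2$ times a polynomial in the dimension and the depth. We also prove that no algorithm can replace $N^2$ by $N$.

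## 1 Introduction

Bandit methods optimize a noisy function by searching a tree whose nodes are cells of the domain. Coquelin and Munos [11] showed that their algorithm BAST can cut sub-optimal branches even if the rewards are smooth along a single optimal branch only. Later work obtained sharp rates in terms of the number of near-optimal nodes [8, 22], and removed the need to know the smoothness when the goal is to return a good point [14, 3]. All these methods take the tree as an input. The same function can have a bounded number of near-optimal nodes in one tree, and a number exponential in the dimension in another. We ask whether the mere *existence* of a good tree makes the search tractable.

Let $\mathcal X=[0,1]^k$, with Lebesgue measure $\lambda$, and let $f:\mathcal X\to[0,1]$ be measurable. At round $t$ the algorithm chooses $x_t\in\mathcal X$. It receives an independent reward in $[0,1]$, whose law depends only on $x_t$ and has mean $f(x_t)$. Put $\mu^*=\sup f$ and $\Delta(x)=\mu^*-f(x)$. The *cumulative pseudo-regret* is

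$$\bar R_n\stackrel{\rm def}{=}\sum_{t=1}^n\Delta(x_t).$$

A *branch* is a sequence of compact convex sets $\mathcal X=C_0\supset C_1\supset\cdots$ with $\lambda(C_d)=2^{-d}$. We use the assumption of [11], except that the branch is not taken from a given tree.

**Assumption $A^*$:** there are a branch $(C_d)$ and numbers $1=\delta_0\ge\delta_1\ge\cdots\to0$ such that $\Delta\le\delta_d$ on $C_d$.

Fix a margin $\kappa\in(0,1]$. For an accuracy $\eta\in(0,1)$, define the *depth* $D(\eta)$ and the *width* $N(\eta)$ by

$$N_d\stackrel{\rm def}{=}2^d\lambda\{\Delta\le(1+\kappa)\delta_d\},\qquad D(\eta)\stackrel{\rm def}{=}\min\{d:\delta_d\le\eta\},\qquad N(\eta)\stackrel{\rm def}{=}\max_{d<D(\eta)}N_d .$$

If the branch belongs to a tree that recursively cuts cells into two convex parts of equal volume, then $N_d$ is at most the number of nodes of depth $d$ whose value is within $(1+\kappa)\delta_d$ of $\mu^*$.

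Our main result (Theorem 3) is a polynomial-time algorithm that is given only $\eta$, $\kappa$ and upper bounds $H\ge D(\eta)$, $N\ge N(\eta)$. With high probability it achieves

$$\bar R_n\le 2\eta n+\mathrm{poly}(k,H,1/\kappa,\log n)\,\frac{N^2}{\eta}. \tag{1}$$

For a tree of bounded width with exponentially decreasing $\delta_d$, this is the $\sqrt n$ rate that would be obtained if the tree were known. The bound does not depend on the shapes of the cells.

Several methods adapt the partition to the data. Bull [9] chooses axis-parallel splits under regularity conditions on all near-optimal boxes, Sunkara and Tripathy [23] adapt to low-dimensional structure, and Hashimoto et al. [15] learn level sets within a given class of classifiers. Bounds polynomial in the dimension are known for convex problems [6, 1], for approximately convex and star-convex functions [5, 17], and for sampling star-shaped bodies [10]. These last results constrain the geometry of the whole level set. Here only a fraction $1/N$ of each level set has any structure. The remainder may be disconnected or full of bottlenecks, so a random walk on it need not mix. Alman et al. [2] met a related difficulty on graphs covered by a few expanders, and obtained quasi-polynomial bounds.

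Section 2 shows that the dependence on $N$ cannot be linear. Section 3 analyzes a random walk that takes its directions from previously recorded points, and Section 4 uses it to follow an unknown branch. BAHT is defined and analyzed in Section 5. Section 6 removes all its parameters when the goal is only to return a good point.

**Preliminaries and additional notations.** We write $\mathrm E_C\,g$ and $\mathrm{Var}_C\,g$ for the mean and variance of $g$ under the uniform law on $C$, and $\mathrm{osc}_S\,g=\sup_Sg-\inf_Sg$. The notation $\tilde O$ hides an absolute constant and a fixed power of $\log(2nkH/(\kappa\beta))$, where $\beta$ is the failure probability. Running time counts operations on real numbers and draws of uniform random numbers. We use two facts from convex geometry.

**Proposition 1.** *Let $C\subset\mathbb R^k$ be a convex body.*

*(i) [21, 4] Every continuously differentiable $g$ satisfies $\mathrm{Var}_C\,g\le\pi^{-2}\,\mathrm{diam}(C)^2\,\mathrm E_C|\nabla g|^2$.*

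*(ii) [16, 19] Suppose that the uniform law on $C$ has mean zero and identity covariance. Then $C$ lies in the centered ball of radius $k+1$, and for every unit vector $v$ the law of $\langle v,x\rangle$ has density at most $1$.*

## 2 Lower bound for hidden trees

When the tree is known, the cost of the search is linear in the number of near-optimal nodes. One might hope to stay linear in the width and pay only a polynomial factor for not knowing the tree. The following example rules this out, even without noise. It uses tubes that overlap heavily but have disjoint tips, an idea familiar from Besicovitch sets (see [12]).

**Theorem 1.** *For all large $k$ there exist $h=O(k^{3/2})$, a number $N$ with $\log N=O(k\log k)$, and a finite family of functions with the following properties.*

*Each function satisfies $A^*$ with $\delta_d=\max(1-d/h,0)$, and has $N_d\le N$ for all $d<h$ when $\kappa=1/(2h)$. For every randomized algorithm that makes at most $Ne^{\sqrt k/10}$ exact evaluations, there is a function in the family on which the returned point has $\Delta\ge1/h$ with probability at least $1/2$.*

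*Proof.* Put $\ell=k-1$, $s=\lceil\sqrt\ell\,\rceil$, $M=4s$, $w=2^{-3s-3}$ and $\xi=e^{-\ell/(8s)}$. Note that $2^{-s}\le\xi$.

We first draw $M$ strips of vertical width $w$ in the square $\{(t,z)\}=[0,1]^2$. For $p=0,\dots,2s-1$, let $c_p=(2p+1)/(4s)$, and center one strip on each of the lines

$$z=c_p\qquad\text{and}\qquad z=c_p+w\psi_p(t),\qquad\text{where }\ \psi_p(t)=2^{2s-p}(t-2^{-s})-\tfrac32 .$$

Both strips stay within $w(4^s+2)<1/(4s)$ of $c_p$. So they lie in the square, and strips with different $p$ are disjoint.

Let $wU(t)$ be the length of the union of the $M$ sections at $t$. For $t\le2^{-s}$ we have $\psi_p(t)\le-3/2$, so all sections are disjoint. For $t\ge2^{-s}+4^{-s}$, some $p$ has $|\psi_p(t)|\le1/2$. Then $U(t)\le M-1/2$, which gives

$$U(t)^\ell\le\xi M^\ell\qquad\text{for }t\ge2^{-s}+4^{-s}. \tag{2}$$

Write points of $\mathcal X$ as $(t,z_1,\dots,z_\ell)$. To each $i\in\{1,\dots,M\}^\ell$ we attach a branch $(C^i_d)$, by shrinking the coordinates $z_1,\dots,z_\ell$ one after another. To shrink $z_j$, let $I(t)$ be the section of strip $i_j$, and restrict $z_j$ to the interval $(1-a)[0,1]+aI(t)$. This interval has endpoints affine in $t$, has length independent of $t$, and shrinks as $a$ goes from $0$ to $1$. We increase $a$ so that the length halves at each step.

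After $h_1=\ell(3s+3)$ steps we obtain a tube. We then impose $t\le2^{-1},\dots,t\le2^{-s}$ in turn, and reach at depth $h=h_1+s$ the *tip* $T_i=C^i_h$. The branch continues arbitrarily inside $T_i$. The $M^\ell$ tips are disjoint.

Define nested sets

$$L_d^i=\bigcup_{i'}C_d^{i'}\quad(d\le h_1),\qquad L^i_d=T_i\cup\Big(\{t>2^{-s}\}\cap\bigcup_{i'}C_d^{i'}\Big)\quad(h_1<d\le h),$$

and let $f_i(x)=\max\{d:x\in L_d^i\}/h$. Since $C_d^i\subset L_d^i$, Assumption $A^*$ holds. Since $\kappa\delta_d<1/h$, we have $N_d=2^d\lambda(L_d^i)$.

While $z_j$ is being shrunk, (2) and $1\le U\le M$ give

$$N_d\le M\int_0^1U(t)^{j-1}dt\le M^{\ell+1}(2\cdot2^{-s}+\xi)\le3\xi M^{\ell+1}\stackrel{\rm def}{=}N .$$

At a depth $d>h_1$, where $t$ is restricted to $[0,b]$ with $b\ge2^{-s}$, we have $N_d\le1+(4^{-s}/b+\xi)M^\ell\le N$.

Finally, $f_i$ agrees outside $T_i$ with a function $f_\emptyset$ that does not depend on $i$, obtained by omitting $T_i$ in the definition of $L^i_d$ for $d>h_1$. Fix the random choices of an algorithm that makes at most $q$ evaluations, and run it on $f_\emptyset$. Its queries and its output meet at most $q+1$ tips. For every other $i$, the run on $f_i$ is identical and returns a point with $\Delta\ge1/h$. So for a uniformly random $i$ the algorithm succeeds with probability at most $(q+1)/M^\ell$. For large $k$ we have $M^\ell=Ne^{\ell/(8s)}/(12s)\ge4Ne^{\sqrt k/10}$, and the result follows. □

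## 3 The anchored walk

In this section and the next, the function is replaced by *tests* numbered $0,1,2,\dots$. Each time test $d$ is applied to a point $x$, it accepts independently with probability $a_d(x)$, where $a_d$ is measurable and vanishes outside $\mathcal X$. Its *mass* is

$$m_d\stackrel{\rm def}{=}2^d\int a_d\,d\lambda .$$

The tests *cover* the branch $(C_d)$ if $a_d=1$ on $C_d$ for every test $d$ in use.

We move up and down between the depths, as in diffusive nested sampling [7]. Within a depth, steps of a fixed shape would be slow, since the cell may be very thin in unknown directions. We therefore move along lines through previously recorded points, called *anchors*. This is a variant of the stretch move of Goodman and Weare [13]. For an anchor $y$ and $\sigma\in[0,1/k]$, let

$$\varphi_{y,\sigma}(x)\stackrel{\rm def}{=}\frac{x+\sigma y}{1+\sigma}.$$

Fix $j\ge1$ and nonempty finite lists of anchors $Z_0,\dots,Z_{j-1}$. Put

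$$K\stackrel{\rm def}{=}2\cdot10^5k^9,\qquad R\stackrel{\rm def}{=}100K\sum_{d<j}|Z_d| . \tag{3}$$

The states of the walk are a root $o$ and the pairs $(x,d)$ with $x\in\mathcal X$ and $0\le d<j$.

---
**Algorithm 1** One step of the anchored walk

**From $o$:** with probability $1/8$, propose $(x,0)$ with $x$ uniform in $\mathcal X$.

**From $(x,d)$:** draw $y$ uniformly in $Z_d$ and $\sigma$ uniformly in $[0,1/k]$. Then take at most one of the following actions.

- With probability $1/8$, propose $(x,d-1)$, or move to $o$ if $d=0$.
- With probability $1/4$, if $d<j-1$, propose $(x,d+1)$.
- With probability $(1+\sigma)^{-k}/4$, propose $(\varphi_{y,\sigma}(x),d)$.
- With probability $1/4$, propose $(\varphi_{y,\sigma}^{-1}(x),d)$.
- With probability $1/R$, if $d=j-1$, apply test $j$ to $x$, and **record** $x$ if it is accepted.

A proposal $(x',d')$ is carried out if test $d'$ accepts $x'$. If no move is made, the state is unchanged.

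---

An *excursion* starts at $o$ and ends the next time the state is $o$, possibly after one step. Define a measure $\nu$ on the states by $\nu(o)=1$ and $\nu(dx,d)=2^da_d(x)\,dx$.

**Lemma 1.** *The walk is reversible with respect to $\nu$. In one excursion, the expected number of steps taken from depth $d$ is at most $m_d$, and the expected number of records is at most $m_j/R$.*

*Proof.* In each direction, the flow between $o$ and $(x,0)$ is $a_0(x)\,dx/8$, and the flow between $(x,d)$ and $(x,d+1)$ is $2^da_d(x)a_{d+1}(x)\,dx/4$. For fixed $y$ and $\sigma$, the flow from $x$ to $x'=\varphi_{y,\sigma}(x)$ at depth $d$ is $2^da_d(x)a_d(x')(1+\sigma)^{-k}dx/4$. It equals the opposite flow because $dx'=(1+\sigma)^{-k}dx$.

Let $A$ be a set of states not containing $o$, and let $\tau$ be the hitting time of $o$. By reversing paths, the probability that an excursion is still running and lies in $A$ at time $t$ equals $\int_A\mathbb P_z(\tau=t)\,\nu(dz)$. The sum over $t$ is at most $\nu(A)$. This gives the bound $m_d$, and shows that excursions are almost surely finite. It also bounds the expected number of records by $R^{-1}2^{j-1}\int a_{j-1}a_j\le m_j/R$. □

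Most anchors may lie outside the hidden cell, and we never find out which ones. It is enough that those inside are well spread. We say that $Z$ *spans* a convex body $C$ if $Z\cap C\ne\emptyset$ and

$$\mathrm{osc}_C\,l\le16k\ \mathrm{osc}_{Z\cap C}\,l\qquad\text{for every linear form }l .$$

For $y\in C$, define

$$\mathcal D_y(g)\stackrel{\rm def}{=}\mathbb E_\sigma\,\mathrm E_C\,(g-g\circ\varphi_{y,\sigma})^2,$$

where $\sigma$ is uniform in $[0,1/k]$. The next lemma is a Poincaré inequality whose constant does not depend on the shape of $C$.

**Lemma 2.** *If the finite list $Z$ spans $C$, then every bounded measurable $g$ satisfies $\mathrm{Var}_C\,g\le K\sum_{y\in Z\cap C}\mathcal D_y(g)$.*

*Proof.* The set $Z\cap C$ lies in no hyperplane. Let $y_0,\dots,y_k\in Z\cap C$ be the vertices of a simplex of maximal volume. The statement is affine invariant, so we may assume that $y_0=0$ and $y_i=e_i$. Replacing $y_i$ by a point $z$ multiplies the volume by $|z_i|$, hence $Z\cap C\subset[-1,1]^k$. Each coordinate therefore oscillates by at most $32k$ on $C$, and

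$$\mathrm{diam}(C)^2\le2^{10}k^3. \tag{4}$$

Let $s_1,\dots,s_k$ be independent with density $p(s)=2k^2\sin^2(\pi k^2s)$ on $[0,k^{-2}]$. Write $s=(s_1,\dots,s_k)$ and $S_i=s_1+\dots+s_i\le1/k$. For $x\in C$, define

$$x^{(i)}=\frac{x+s_1e_1+\dots+s_ie_i}{1+S_i}\quad(0\le i\le k),\qquad x^{(k+1)}=\frac{x+s}{1+1/k}.$$

With $y_{k+1}=y_0$, we have $x^{(i)}=\varphi_{y_i,\sigma_i}(x^{(i-1)})$, where

$$\sigma_i=\frac{s_i}{1+S_{i-1}}\quad(i\le k),\qquad\sigma_{k+1}=\frac{1/k-S_k}{1+S_k}.$$

All these points lie in $C$ by convexity. Each $\sigma_i$ takes values in $[0,1/k]$ and has density at most $4k^2$, which is $4k$ times the uniform density. For $i\le k$ this is seen by conditioning on $S_{i-1}$. For $i=k+1$ it holds because $S_k$ has density at most $2k^2$ and $|dS_k/d\sigma_{k+1}|\le2$.

For fixed $s$, the map $x\mapsto x^{(i-1)}$ is a homothety from $C$ into $C$, with Jacobian at least $(1+1/k)^{-k}\ge1/e$. Put $Y_x=g(x^{(k+1)})-g(x)$. Cauchy–Schwarz along the $k+1$ moves gives

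$$A\stackrel{\rm def}{=}\mathrm E_C\,\mathbb E_s\,Y_x^2\le(k+1)\cdot e\cdot4k\sum_{i=0}^k\mathcal D_{y_i}(g)\le22k^2\sum_{i=0}^k\mathcal D_{y_i}(g). \tag{5}$$

Set $g=0$ outside $C$, and let $\bar g(x)=\mathbb E_s\,g\big((x+s)/(1+1/k)\big)$. This is a convolution with a continuously differentiable density, so $\bar g$ is continuously differentiable. The variables $\chi_i=p'(s_i)/p(s_i)$ are independent and centered, with variance $4\pi^2k^4$, and $\partial_i\bar g(x)=-\mathbb E_s[Y_x\chi_i]$. Bessel's inequality yields

$$|\nabla\bar g(x)|^2\le4\pi^2k^4\,\mathbb E_sY_x^2 .$$

By (4) and Proposition 1(i), $\mathrm{Var}_C\,\bar g\le2^{12}k^7A$. Also $\mathrm E_C(g-\bar g)^2\le A$. Hence $\mathrm{Var}_C\,g\le(2^{13}+2)k^7A$, and (5) concludes the proof. □

We now show that the walk reaches every large part of the next cell, whatever the tests do outside the branch. The argument is the classical monotonicity of effective resistance [20]: the branch is a subnetwork of small resistance, and adding edges cannot increase the resistance.

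**Lemma 3.** *Suppose that the tests cover $(C_d)$ and that $Z_d$ spans $C_d$ for all $d<j$. Let $S\subset C_j$ with $\lambda(S)\ge\lambda(C_j)/4$. Then an excursion records a point of $S$ with probability at least $1/(9R)$.*

*Proof.* Kill the walk when it records a point of $S$. The kernel $Q$ of the killed walk is that of Algorithm 1, with the holding probability reduced by $1/R$ on $S\times\{j-1\}$. It is self-adjoint in $L^2(\nu)$.

For a bounded function $g$ on the states, write $g_d=g(\cdot,d)$ and $g_{-1}\equiv g(o)$. The form $\langle g,(I-Q)g\rangle_\nu$ is the integral of the squared increments of $g$ against the flows computed in Lemma 1, plus a killing term. Keep only the flows inside the branch, and only the anchors in $Z_d\cap C_d$. Since $(1+\sigma)^{-k}/4\ge1/11$, Lemma 2 gives

$$\langle g,(I-Q)g\rangle_\nu\ \ge\ \sum_{d<j}\left[\frac{\mathrm E_{C_d}(g_{d-1}-g_d)^2}{8}+\frac{\mathrm{Var}_{C_d}\,g_d}{11K|Z_d|}\right]+\frac{\mathrm E_S\,g_{j-1}^2}{8R}. \tag{6}$$

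Let $B_d=C_{d+1}$ for $d<j-1$, and $B_{j-1}=S$. Each $B_d$ fills at least $1/8$ of $C_d$, so $(\mathrm E_{C_d}g_d-\mathrm E_{B_d}g_d)^2\le8\,\mathrm{Var}_{C_d}g_d$. We have the telescoping identity

$$g(o)=\sum_{d<j}\Big[\mathrm E_{C_d}(g_{d-1}-g_d)+\big(\mathrm E_{C_d}g_d-\mathrm E_{B_d}g_d\big)\Big]+\mathrm E_S\,g_{j-1}.$$

By Cauchy–Schwarz, (6) and (3),

$$g(o)^2\le\Big(8j+88K\sum_{d<j}|Z_d|+8R\Big)\langle g,(I-Q)g\rangle_\nu\le9R\,\langle g,(I-Q)g\rangle_\nu .$$

Apply this to $g=\sum_{t\ge0}\zeta^tQ^t\mathbf 1_o$, with $0<\zeta<1$. Since $(I-\zeta Q)g=\mathbf 1_o$,

$$g(o)=\langle g,(I-\zeta Q)g\rangle_\nu\ge\zeta\,\langle g,(I-Q)g\rangle_\nu\ge\frac{\zeta\,g(o)^2}{9R}.$$

Thus $g(o)\le9R/\zeta$. As $\zeta\uparrow1$, $g(o)$ increases to the expected number of visits to $o$ before killing. This number is the inverse of the probability in the statement. □

## 4 Growing the anchors

We build the lists one depth at a time. Long lists slow the walk down, since $R$ is proportional to their total size. If every visited point became an anchor, this slowdown would compound from one depth to the next. Recording with probability $1/R$ prevents it: by Lemma 1, $JR$ excursions produce at most $Jm_j$ anchors on average, *whatever the sizes of the earlier lists*.

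---
**Algorithm 2** Descent

**Input:** a depth $h\ge1$, tests $0,\dots,h$, a capacity $W\ge1$, and $\alpha\in(0,1)$.

Set $J=\lceil9\log(2h(33k)^k/\alpha)\rceil$ and $Z_0=\{0,e_1,\dots,e_k\}$.

**For** stages $j=1,\dots,h$:

1. Define $R$ by (3), run $JR$ excursions of Algorithm 1, and store the recorded points in $Z_j$.
2. Stop with **overflow at $d$** as soon as this stage has taken more than $WJR$ steps from depth $d$. Stop with **overflow at $j$** as soon as $|Z_j|>WJ$.
3. If the stage ends with $Z_j$ empty, stop with **failure**.

Return $Z_h$ (**success**).

---

**Theorem 2.** *Algorithm 2 has the following properties.*

*(a) It takes $O(k^9h^3J^2W^2)$ steps. Each step uses at most one test and $O(k)$ operations.*

*(b) For each $d$, the probability of an overflow at $d$ is at most $(h+1)m_d/W$.*

*(c) If the tests cover a branch $(C_d)$, then with probability at least $1-\alpha$ the outcome is either an overflow or a list $Z_h$ that spans $C_h$.*

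*Proof.* (a) Every list in use has at most $WJ$ points, because $J\ge k+1$. Hence $R\le100KhWJ$, and each of the $h$ stages takes $O(hWJR)$ steps.

(b) Condition on the past at the start of a stage, and let the stage run to its end. By Lemma 1 and Markov's inequality, it takes more than $WJR$ steps from depth $d$ with probability at most $m_d/W$. Likewise, stage $d$ records more than $WJ$ points with probability at most $m_d/W$. There are at most $h+1$ such events.

(c) The list $Z_0$ spans the cube, since $\|l\|_1\le k\|l\|_\infty$. Suppose that $Z_d$ spans $C_d$ for all $d<j$, and let stage $j$ run to its end. It suffices to show that $Z_j$ spans $C_j$ with probability at least $1-\alpha/h$.

Spanning is affine invariant, so we use coordinates in which Proposition 1(ii) applies to $C_j$. Then $\mathrm{diam}(C_j)\le4k$. For a unit vector $v$, let $S_v$ be the quarter of $C_j$ on which $\langle v,\cdot\rangle$ is largest. Since the marginal density is at most $1$,

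$$\langle v,y-y'\rangle\ge1/2\qquad\text{for all }y\in S_v,\ y'\in S_{-v}.$$

Take a $1/(16k)$-net of the unit sphere with at most $(33k)^k$ points. The excursions are independent, so by Lemma 3 the list $Z_j$ misses a given $S_v$ with probability at most $e^{-J/9}$. By the choice of $J$, with probability at least $1-\alpha/h$ it meets both $S_v$ and $S_{-v}$ for every $v$ in the net.

On this event, every linear form of unit norm oscillates by at least $1/2-4k/(16k)=1/4$ on $Z_j\cap C_j$, and by at most $4k$ on $C_j$. So $Z_j$ spans $C_j$. □

**Remark 1.** *Let the tests be membership oracles for arbitrary measurable sets $L_d\supset C_d$ with $\lambda(L_d)\le N\lambda(C_d)$. Take $W=4(h+1)^2N$ and $\alpha=1/4$. With probability at least $1/2$, Algorithm 2 returns a list of points of $L_h$ that meets $C_h$, in time $N^2\,\mathrm{poly}(k,h)$. One factor $N$ comes from the volume in which the walk can wander, and the other from the anchors that lie outside the cells.*

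## 5 Bandit Algorithm for Hidden Trees

We now build the tests from noisy rewards. Let

$$c_s\stackrel{\rm def}{=}\sqrt{\frac{\log(4ns(s+1)/\beta)}{2s}}.$$

The test with *threshold* $\theta$ and *tolerance* $\varepsilon$ rejects points outside $\mathcal X$ at once, and plays any other point $x$ repeatedly. After $s$ rewards with empirical mean $\hat\mu_s$, it rejects if $\hat\mu_s+c_s<\theta$. Otherwise it accepts if $2c_s\le\varepsilon$, and continues if not.

The right threshold at depth $d$ is about $\mu^*-\delta_d$, which is unknown. BAHT starts with low thresholds, and raises one whenever an overflow indicates that the corresponding test accepts too much volume. Tolerances are proportional to the distance from an upper bound on $\mu^*$, so that tests at shallow depths cost little regret.

---
**Algorithm 3** BAHT

**Input:** $n,\beta,\kappa,N,H$, and a power of two $\eta\in[1/n,1/4]$.

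Set $b=0$ and $\kappa'=\kappa/15$, and choose any $\hat x\in\mathcal X$.

**For** phases $r=1/4,1/8,\dots,\eta$:

1. Set $u=b+4r$. Let $G$ be the least integer with $r(1+\kappa')^G\ge2$, and put $\rho_i=r(1+\kappa')^{G-i}$ for $0\le i\le G$.
2. Set $T=(H+1)(G+1)$, $W=8T(H+1)^2N$ and $\alpha=1/(4T)$.
3. For each $h=1,\dots,H$, run $\lceil\log_2(2n/\beta)\rceil$ *trials*. A trial sets $i_0=\dots=i_h=0$ and calls Algorithm 2 repeatedly, where test $d$ has threshold $u-\rho_{i_d}$ and tolerance $\kappa'\rho_{i_d}$.
   - After an overflow at $d$, increase $i_d$ by one.
   - After a success, let $b'=u-(1+\kappa')\rho_{i_h}$. If $b'>b$, set $b=b'$ and take $\hat x$ in $Z_h$. Then increase $i_h$ by one.
   - End the trial after a failure, or when an index exceeds $G$.

Play $\hat x$ in all remaining rounds. The algorithm is interrupted at round $n$.

---

**Theorem 3.** *Assume $A^*$, and run BAHT with $H\ge D(\eta)$ and $N\ge N(\eta)$. Write $\Gamma=(kH)^{11}\kappa^{-5}$. The phases take at most $\tilde O(\Gamma N^2)$ steps of the walk and $\tilde O(\Gamma N^2/\eta^2)$ rounds. With probability at least $1-\beta$,*

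$$\bar R_n\le2\eta n+\tilde O\big(\Gamma N^2/\eta\big),$$

*and $\Delta(\hat x)\le2\eta$ if the phases are completed.*

*Proof.* We first count. We have $T=\tilde O(H/\kappa)$, $W=\tilde O(H^3N/\kappa)$ and $J=\tilde O(k)$. A trial makes at most $T$ calls, so a phase makes $\tilde O(H^2/\kappa)$ calls. By Theorem 2(a), the number of steps in a phase, and hence its number of tests, is

$$\tilde O\big((kH)^{11}\kappa^{-3}N^2\big). \tag{7}$$

Each test in phase $r$ lasts $\tilde O((\kappa r)^{-2})$ rounds. Summing over $r$ proves the first assertion.

Next we remove the errors of the tests. By Hoeffding's inequality, the reward sequence of a given test satisfies $|\hat\mu_s-f(x)|\le c_s$ for all $s$ with probability at least $1-\beta/(2n)$. Call a test *ideal* if its rewards are drawn conditionally on this event. At most $n$ tests draw rewards before the horizon. So the actual run can be coupled with a run that uses ideal tests, and the two agree up to round $n$ with probability at least $1-\beta/2$.

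We analyze the ideal run, without interrupting it. Ideal tests fit the model of Section 3. They accept every $x\in\mathcal X$ with $f(x)\ge\theta$, and no $x$ with $f(x)<\theta-\varepsilon$. In particular $b\le f(\hat x)\le\mu^*$ at all times.

We claim that if phase $r$ starts with $b\ge\mu^*-4r$, then it ends with $b\ge\mu^*-2r$ with probability at least $1-\beta/(2n)$. The hypothesis gives $\mu^*\le u\le\mu^*+4r$. Consider a trial with $h=D(r)$, which lies in $\{1,\dots,H\}$. For $d\le h$, put

$$\bar\delta_d=\max(\delta_d,r),\qquad\rho_d^*=u-\mu^*+\bar\delta_d .$$

Then $r\le\rho^*_d\le\min(2,5\bar\delta_d)$. Let $i_d^*$ be the largest $i$ with $\rho_i\ge\rho_d^*$, so that $\rho_{i^*_d}\le(1+\kappa')\rho^*_d$.

If $i_d\le i_d^*$, the threshold of test $d$ is at most $\mu^*-\delta_d$, so the test accepts all of $C_d$. If $i_d=i_d^*$, the test accepts only points whose value is at least

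$$u-(1+\kappa')\rho_{i_d^*}\ \ge\ u-(1+3\kappa')\rho_d^*\ \ge\ \mu^*-(1+\kappa)\bar\delta_d. \tag{8}$$

In that case $m_d\le N_d\le N$ for $d<h$. For $d=h$ we have $\bar\delta_h=r<\delta_{h-1}$, so $m_h\le2N_{h-1}\le2N$.

Consider a call made with $i_d\le i_d^*$ for all $d$. Say that it is *bad* if it fails, or if it overflows at a depth $d$ with $i_d=i^*_d$. By Theorem 2(b) and (c), it is bad with conditional probability at most

$$\alpha+(h+1)^2\,\frac{2N}{W}\le\frac1{2T}.$$

So with probability at least $1/2$ the trial contains no bad call. Then all the inequalities $i_d\le i_d^*$ persist until a call succeeds with $i_h=i_h^*$. Such a call must occur, because every earlier call increases an index. By (8), it leaves $b\ge\mu^*-2r$. The repetition of the trials proves the claim.

The hypothesis of the claim holds for $r=1/4$, and there are at most $n$ phases. Hence, with probability at least $1-\beta/2$, we have $u\ge\mu^*$ in every phase and $\Delta(\hat x)\le2\eta$ at the end.

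It remains to bound the regret on this event. Consider a test with index $i$, applied to a point $x$ in phase $r$.

- If $\Delta(x)\le2\rho_i$, the test lasts $\tilde O((\kappa\rho_i)^{-2})$ rounds, so its regret is $\tilde O(1/(\kappa^2\rho_i))$.
- If $\Delta(x)>2\rho_i$, the threshold exceeds $f(x)$ by at least $\Delta(x)-\rho_i>\Delta(x)/2$. The test rejects within $\tilde O(\Delta(x)^{-2})$ rounds, so its regret is $\tilde O(1/\rho_i)$.

Since $\rho_i\ge r$, each test costs $\tilde O(1/(\kappa^2r))$. Multiplying by (7) and summing over the phases gives $\tilde O(\Gamma N^2/\eta)$. The rounds after the last phase cost at most $2\eta n$. □

Suppose that $\delta_d\le\delta\gamma^d$ with $\gamma<1$, the exponential case of [11]. Then $H$ may be taken logarithmic in $n$. If the width is bounded by $N$, choosing $\eta$ of order $N\sqrt{\Gamma/n}$ gives

$$\bar R_n=\tilde O\big(N\sqrt{\Gamma n}\big).$$

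If instead $N(\eta)=O(\eta^{-q})$, so that the hidden tree has near-optimality dimension $q$, the regret is of order $n^{(2q+1)/(2q+2)}$ up to logarithms. The rate for a known tree is $n^{(q+1)/(q+2)}$ [8, 22]. The two agree when $q=0$, and ours is weaker when $q>0$.

**Remark 2.** *Theorem 3 extends the polynomial-time $\sqrt n$ regret of concave bandits [1] to functions that may have any number of local maxima. Let $g:\mathcal X\to[0,1]$ be continuous and concave. Let $f\ge g$ be any measurable function with the same supremum, such that $\lambda\{f\ge t\}\le\Lambda\,\lambda\{g\ge t\}$ for all $t<\mu^*$. Then BAHT, given only $\Lambda$, has regret $\tilde O(\mathrm{poly}(k)\,\Lambda\sqrt n)$.*

*To see this, put $V(t)=\lambda\{g\ge\mu^*-t\}$. A homothety centered at a maximizer shows that $V(ct)\le c^kV(t)$ for $c\ge1$. So $V$ is continuous on $(0,\infty)$, and $V(t)\ge t^k$ for $t\le1$. Take $C_d=\{g\ge\mu^*-\delta_d\}$ with $V(\delta_d)=2^{-d}$ as long as a positive solution exists. Afterwards, continue the branch inside the set of maximizers, with $\delta_d=0$. For $\kappa=1/k$ this gives $N(\eta)\le e\Lambda$ and $D(\eta)\le\lceil k\log_2(1/\eta)\rceil$.*

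## 6 Unknown width

For cumulative regret, optimal rates cannot be obtained over all smoothness classes without some prior information, even in dimension one [18]. No such information is needed if we only want to return a good point, because the number $b$ certifies the value of $\hat x$ whether or not the parameters were correct.

Consider all tuples in which $1/\eta\ge4$, $1/\kappa$, $N$ and $H$ are powers of two between $1$ and $n$. There are at most $L=(1+\log_2n)^4$ of them. For each tuple, run the phases of BAHT, stopping after $n/L$ rounds or $n/L$ steps of the walk. Return the point $\hat x$ with the largest $b$. This procedure uses at most $n$ rounds and $\tilde O(kn)$ operations, and its only inputs are $n$ and $\beta$.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Assume $A^*$, and let $\eta\in(0,1/4]$ and $\kappa\in(0,1]$ satisfy*

$$n\ \ge\ c\,\log^c(2n/\beta)\ \frac{(kD(\eta))^{11}}{\kappa^5}\ \frac{N(\eta)^2}{\eta^2}.$$

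*Then the returned point has $\Delta\le4\eta$ with probability at least $1-\beta$.*

*Proof.* Round $\eta$ up and $\kappa$ down to powers of two. This does not increase the depth or the width. Round the depth and the width up to powers of two as well. For $c$ large enough, the resulting tuple is among those tried, and by Theorem 3 its phases fit in the budget.

At most $n$ tests draw rewards in total. So with probability at least $1-\beta/2$, all the runs agree with their ideal versions. Every ideal run satisfies $b\le f(\hat x)$. By the proof of Theorem 3, the ideal run for the tuple above ends with $b\ge\mu^*-4\eta$ with probability at least $1-\beta/2$. The returned point has a value of $b$ at least as large. □

Applying Theorem 1 with $\eta=1/(8h)$ shows that no algorithm satisfies Theorem 4 with $N(\eta)$ in place of $N(\eta)^2$, whatever the polynomial in $k$, $D(\eta)$, $1/\kappa$ and $1/\eta$.

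**Remark 3.** *With exact evaluations, a test is a single comparison of $f(x)$ with $\theta$. The proof of Theorem 3 then shows that a point with $\Delta\le2\eta$ is found using $N^2\,\mathrm{poly}(k,H,1/\kappa,\log(1/(\eta\beta)))$ evaluations and operations.*

## 7 Conclusion

One smooth branch of small width, in any tree of convex cells, suffices for polynomial-time optimization and for $\sqrt n$ regret. The algorithm never identifies this branch. Convexity is used only in the analysis, to show that the walk has a route of small resistance to the optimum. The rest of the function matters only through the volumes of its level sets.

Two gaps remain. The power of $N$ can be $2$ and cannot be $1$, and we do not know whether a value in between is achievable. Also, the polynomial $\Gamma$ has not been optimized and is far too large for practical use, so the result establishes tractability rather than a competitive implementation.
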